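# Native FTPL: The Price of Oracle Efficiency in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online linear optimization over the unit ball of a $d$-dimensional norm admits regret $\sqrt{\kappa T}$, where $\kappa$ is the regularity constant of the dual space. The known general method for finding a suitable regularizer takes time exponential in $d$, which leaves open whether an efficient learner can reach this rate. We show that it cannot when the norm is given by oracles, and we determine the best efficient rate up to logarithmic factors:
$$\widetilde\Theta\big(\kappa^{1/6}d^{1/3}\sqrt T\big)\qquad\text{for }\log d\lesssim\kappa\le d\le T.$$
The upper bound is attained by Native FTPL, a perturbed-leader method that makes one linear minimization call per round after polynomial preprocessing and does not know $\kappa$. The lower bound holds for all randomized learners, even with exact linear minimization and projection oracles for both unit balls. A constant-factor approximation of the optimal regret requires $e^{\Omega(d)}$ calls, and a polynomial gap persists for norms within a constant factor of a Euclidean norm.

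## 1 Introduction

**Optimal regret needs the right regularizer.** Mirror descent is nearly optimal for online linear optimization once its regularizer is matched to the geometry [Srebro et al., 2011]. Good choices are explicit for $\ell_p$ and Schatten norms. For a general norm, the theory gives an existence statement.

**Theory gap: the cost of finding it.** Gatmiry et al. [2025] compute a regularizer whose regret is optimal up to a constant, using preprocessing exponential in $d$. They also prove that checking the strong convexity of a given regularizer is NP-hard. A learner need not check or even use a regularizer, so this leaves open whether the exponential cost can be avoided. The best polynomial-time guarantee we know for arbitrary norms is $\widetilde O(\sqrt{dT})$, however favorable the geometry.

**Our lens: regularity only in the analysis.** Sokolov et al. [2026] analyze a stochastic method whose steps use only the linear minimization oracle (LMO) of a given norm. A smooth auxiliary norm controls the noise in their proof, but the method never evaluates it. We carry this idea to adversarial losses. Here the learner supplies the noise, and regularity limits how often its distribution has to change.

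**Problem setup.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal X$, and let $\mathcal L$ be the unit ball of the dual norm $\|\cdot\|_*$. In each of $T$ rounds the learner plays $x_t\in\mathcal X$ and then observes $\ell_t\in\mathcal L$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle\ell_t,x_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle\ell_t,x\rangle=\sum_{t=1}^T\langle\ell_t,x_t\rangle+\Big\|\sum_{t=1}^T\ell_t\Big\|_*.\tag{1}$$
Let $V_T$ be the minimax regret when the norm is known and computation is free. We address the following question.

> *Can a learner approach $V_T$ in every norm with polynomially many oracle calls? If not, what is the smallest regret it can guarantee?*

**Notation.** Appendix A lists our conventions.

**Our contributions.**

**(i) An efficient method for every norm.** Native FTPL makes $T+O(d^6)$ LMO calls and has expected regret $O(\kappa^{1/6}d^{1/3}\sqrt T)$, with no logarithmic factors (Theorem 1).

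**(ii) A matching lower bound.** No learner with polynomially many calls improves this rate by more than logarithmic factors (Theorem 2 and Corollary 1). Regret $O(V_T)$ requires exponentially many calls (Corollary 2).

**(iii) Hardness near Euclidean space.** For every $\eta>0$, efficient learners lose a factor of order $d^{1/3-\eta}$ even on norms within distance $O(1/\eta)$ of a Euclidean norm (Theorem 3).

## 2 Related Work

**Regularizers for general norms.** Regular spaces were introduced by Juditsky and Nemirovski [2008]. Their constant also governs the affine-invariant methods of d'Aspremont et al. [2018], which presuppose a suitable prox function. Continuous exponential weights needs no such input [Bubeck, 2011] and can be implemented by log-concave sampling [Lovász and Vempala, 2007]. In offline optimization, Bullins et al. [2026] give a strategy for general geometries that takes exponential time. Martínez-Rubio and Guzmán [2026] obtain efficient methods for $\ell_p/\ell_q$ pairs.

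**Perturbation methods.** Efficient Follow the Perturbed Leader (FTPL) is due to Kalai and Vempala [2005]. We use the smoothing analysis of Abernethy et al. [2014]. Our initial covariance is a version of the $\ell$-position [Lewis, 1979; Figiel and Tomczak-Jaegermann, 1979]. Counting updates through determinants is standard in linear bandits [Abbasi-Yadkori et al., 2011]. Combining that count with regularity is what makes it sublinear in $d$.

**Oracle lower bounds.** The closest lower bound is due to Hazan and Koren [2016], who show that learning with $N$ experts takes $\widetilde\Omega(\sqrt N)$ time despite an optimization oracle. That cost is polynomial in the dimension of the expert simplex. Hidden random directions obstruct the approximation of convex bodies [Brieden et al., 2001]. This alone gives no regret bound, because losses can reveal the hidden directions. We release directions one at a time, using offsets as in Nemirovski [1994] and Diakonikolas and Guzmán [2020]. Our construction hides changes to the primal and dual balls simultaneously.

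**Table 1.** Guarantees for arbitrary $d$-dimensional norms with $\kappa$-regular dual.

| Method | Oracle calls | Regret |
|---|---|---|
| Continuous exponential weights | $\mathrm{poly}(d,T)$ | $O(\sqrt{dT\log T})$ |
| Gatmiry et al. [2025] | exponential in $d$ | $O(\sqrt{\kappa T})$ |
| Native FTPL (Theorem 1) | $T+O(d^6)$ | $O(\kappa^{1/6}d^{1/3}\sqrt T)$ |
| Any learner (Corollary 1) | $\mathrm{poly}(d,T)$ | $\widetilde\Omega(\kappa^{1/6}d^{1/3}\sqrt T)$ |

## 3 Perturbed Leaders Under an Arbitrary Norm

### 3.1 Oracle Model

The learner knows $d$ and $T$. For $\mathcal C\in\{\mathcal X,\mathcal L\}$ and $v\in\mathbb R^d$, one call returns either of the following:

- $\operatorname{lmo}_{\mathcal C}(v)$, the minimizer of $\langle v,\cdot\rangle$ over $\mathcal C$ with least Euclidean norm;
- $\operatorname{proj}_{\mathcal C}(v)$, the Euclidean projection of $v$ onto $\mathcal C$.

These calls also evaluate both norms and solve membership and separation for both balls. A *$Q$-query learner* is a measurable randomized strategy making at most $Q$ calls in total, including preprocessing. Its other computation is unrestricted.

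Our algorithm uses only $\operatorname{lmo}_{\mathcal X}$. Its guarantee allows $\ell_t$ to depend on the past, but not on the fresh randomness of round $t$. Our lower bounds use loss sequences fixed in advance.

### 3.2 $\kappa$-Regularity and Gaussian Widths

**Definition 1** (Juditsky and Nemirovski, 2008). A norm $\|\cdot\|_+$ is *$\kappa_+$-smooth* if $\phi=\frac12\|\cdot\|_+^2$ is continuously differentiable and
$$\phi(u+v)\le\phi(u)+\langle\nabla\phi(u),v\rangle+\tfrac{\kappa_+}2\|v\|_+^2\quad\text{for all }u,v.$$
The norm $\|\cdot\|_*$ is *$\kappa$-regular* if some $\kappa_+$-smooth norm, with $1\le\kappa_+\le\kappa$, satisfies $\|\cdot\|_*^2\le\|\cdot\|_+^2\le(\kappa/\kappa_+)\|\cdot\|_*^2$.

Every norm on $\mathbb R^d$ is $d$-regular, and $\kappa$-regularity implies $V_T\le\sqrt{\kappa T}$ (Appendix C).

For a positive semidefinite matrix $\Sigma$, define $w(\Sigma)=\mathbb E\|G\|_*$ with $G\sim\mathcal N(0,\Sigma)$. Then $w(\Sigma+A)\le w(\Sigma)+w(A)$ and $w(c^2\Sigma)=|c|\,w(\Sigma)$. Apply the second-moment inequality for regular spaces to independent Gaussian multiples of $\ell_1,\dots,\ell_M\in\mathcal L$. This gives
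$$w\Big(\sum_{i=1}^M\ell_i\ell_i^\top\Big)\le\sqrt{\kappa M}.\tag{2}$$
The upper bound uses regularity only through (2).

### 3.3 Update Rule

For positive definite $S$, let
$$F(S)=w(S)-\tfrac12\ln\det S,\qquad \xi(S)=F(S)-\inf F.$$
A small gap $\xi(S)$ means that the noise has nearly the largest possible volume for its size in the dual norm.

**Lemma 1** (Initial covariance). *A randomized procedure with $O(d^6)$ LMO calls and polynomial additional work returns $S\succ0$ with $\mathbb E\,\xi(S)\le1$.*

**Algorithm 1: Native FTPL**

1. Compute $S$ by Lemma 1 and set $H=d^{2/3}$.
2. Start an epoch with $z=0$, $M=0$, $\Sigma=(H/d)^2S$ and $\lambda=\sqrt{T/H}$.
3. In each round $t$:
   - Draw a fresh $G\sim\mathcal N(0,\Sigma)$ and play $x_t=\operatorname{lmo}_{\mathcal X}(z+\lambda G)$.
   - Observe $\ell_t$ and set $z\leftarrow z+\ell_t$.
   - If $\ell_t^\top\Sigma^{-1}\ell_t>1$, *insert* the loss: set $\Sigma\leftarrow\Sigma+\ell_t\ell_t^\top$ and $M\leftarrow M+1$.
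   - If $M\ge16H$ and $H<d$, double $H$ and go to step 2.

With a maintained Cholesky factor, a round costs one LMO call and $O(d^2)$ operations.

### 3.4 Key Lemma: Few Insertions in Regular Spaces

**Lemma 2** (Insertion bound). *Let $\|\cdot\|_*$ be $\kappa$-regular, let $S\succ0$ have gap $\xi$, and let $\beta>0$. Put $\Sigma_0=\beta^2S$ and $\Sigma_i=\Sigma_{i-1}+\ell_i\ell_i^\top$. Suppose $\ell_i\in\mathcal L$ and $\ell_i^\top\Sigma_{i-1}^{-1}\ell_i>1$ for $i=1,\dots,M$. Then*
$$M\le\frac{9\kappa}{\beta^2}+6\xi,\qquad w(S)\le2d+2\xi.$$

**Proof idea.** The insertions raise the log-determinant by order $M$, but raise the width by at most $\sqrt{\kappa M}$. Too many would contradict the near-optimality of $S$.

### 3.5 Main Theorem: Regret With One Call per Round

**Theorem 1** (Regret of Native FTPL). *If $\|\cdot\|_*$ is $\kappa$-regular, Algorithm 1 makes $T+O(d^6)$ LMO calls and satisfies*
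$$\mathbb E\,\mathrm{Reg}_T\le260\,\kappa^{1/6}d^{1/3}\sqrt T.$$

**Where the exponents come from.** The initial noise has width of order $H$, and there are about $\kappa d^2/H^2$ insertions at most. These costs balance at $H=\kappa^{1/3}d^{2/3}$, and the regret is of order $\sqrt{HT}$. Appendix D gives the proofs and an extension to other loss sets.

## 4 Hidden Norms: Lower Bounds for All Learners

Throughout this section, $Q\ge1$ and $q=\ln(256\,QTd)$.

### 4.1 Construction

Fix orthonormal vectors $s_1,\dots,s_n\in\mathbb R^D$ and signs $\sigma_1,\dots,\sigma_n$, and put $R=n^{1/4}$. Let $Y$ be a seminorm on $\mathbb R^n$ with
$$Y(e_i)\le1\ \text{ for all }i,\qquad Y(\mathbf 1)\ge\sqrt n.\tag{3}$$
The main example is $Y(a)=|\sum_i a_i|$.

First we flatten a Euclidean ball in successive directions:
$$\Gamma_j(y)=|y|^2+R^2\sum_{i\le j}\langle s_i,y\rangle^2,\qquad B_k=\{y:\Gamma_j(y)\le1+j/n\ \text{ for }0\le j\le k\}.$$
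Let $\nu_k(z)=\max_{y\in B_k}\langle z,y\rangle$. Next put $a_i(z)=\sigma_i\langle s_i,z\rangle/R$ and $a^j(z)=(a_1(z),\dots,a_j(z),0,\dots,0)$. For $1\le k\le n$, define the norm
$$N_k(z)=\max_{1\le j\le k}\Big\{Y\big(a^{j-1}(z)\big)+|a_j(z)|+\big(2-\tfrac jn\big)\nu_k(z)\Big\}.\tag{4}$$

The true dual norm will be $N_n$, or a sum of copies of it on disjoint blocks. The stage-$k$ norm $N_k$ depends only on $s_1,\dots,s_k$ and $\sigma_1,\dots,\sigma_{k-1}$. In particular, it does not depend on $\sigma_k$.

### 4.2 Key Lemma: Future Directions Are Invisible

**Lemma 3** (Local agreement). *Let $n\le D/2$ and let $(s_i)$ be a uniformly random orthonormal frame, independent of the signs. Let $z\ne0$ be a measurable function of $s_1,\dots,s_k$ and of randomness independent of the frame. With probability at least*
$$1-4n\exp\big(-D/(16n^{3/2})\big),$$
*the norms $N_n$ and $N_k$ agree on a neighborhood of $z$.*

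**Proof idea.** A hidden direction has a small correlation $\alpha$ with the query. It changes $\Gamma_j$ by about $R^2\alpha^2$ and a term of (4) by about $\alpha/R$. The two offsets of size $1/n$ absorb these changes. Both requirements hold for $R=n^{1/4}$ and $\alpha\asymp n^{-3/4}$, which allows $n$ close to $D^{2/3}$.

### 4.3 Main Theorem: The Price of Oracle Efficiency

In phase $k$ the losses are randomly signed copies of $Rs_k/4$, and $\sigma_k$ is the sign of their sum. The learner cannot predict these signs, while the true norm rewards all $n$ phase sums together.

**Theorem 2** (Oracle lower bound). *Let $m,n\ge1$ be integers with $mn\le T$ and $16qn^{3/2}\le\lfloor d/m\rfloor$. For every $Q$-query learner there are a norm on $\mathbb R^d$ with $84m\ln(en)$-regular dual and a fixed sequence in $\mathcal L$ such that*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{16}\sqrt{mnT}.$$

Let $\mathcal R(d,\kappa,T,Q)$ be the minimax expected regret of $Q$-query learners over all norms on $\mathbb R^d$ with $\kappa$-regular dual.

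**Corollary 1** (Optimal efficient rate). *If $84\ln(ed)\le\kappa\le d\le T$ and $Q\ge T+Cd^6$, then*
$$\frac{c\,\kappa^{1/6}d^{1/3}\sqrt T}{q^{1/3}\ln^{1/6}(ed)}\ \le\ \mathcal R(d,\kappa,T,Q)\ \le\ 260\,\kappa^{1/6}d^{1/3}\sqrt T.$$

For polynomial $Q$, the loss relative to $\sqrt{\kappa T}$ is therefore $\widetilde\Theta((d/\kappa)^{1/3})$.

**Corollary 2** (Exponential cost is necessary). *For each $K\ge1$ there is $n_K=O(K^2\ln(eK))$ with the following property. Let $T\ge n_K$. Suppose a $Q$-query learner guarantees expected regret at most $K\sqrt{\kappa T}$ for every $\kappa$ and every norm with $\kappa$-regular dual. Then*
$$Q\ge\frac1{256\,Td}\exp\Big(\frac d{16\,n_K^{3/2}}\Big).$$
*The same holds if it guarantees $KV_T$ for every norm.*

A different choice of $Y$ makes the hard norms nearly Euclidean.

**Theorem 3** (Nearly Euclidean norms). *Let $0<\theta\le\frac12$, and let $n\le T$ be a power of two with $16qn^{3/2}\le d$. For every $Q$-query learner there are a norm on $\mathbb R^d$ within Banach–Mazur distance $5/\theta$ of Euclidean space and a fixed sequence in $\mathcal L$ such that*
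$$V_T\le\frac5\theta\sqrt T,\qquad \mathbb E\,\mathrm{Reg}_T\ge\frac{\sqrt\theta}{16}\,n^{1/2-\theta}\sqrt T.$$

For fixed $\theta$ and $T\ge d\ge16q$, the ratio is $\Omega((d/q)^{(1-2\theta)/3})$. Appendix E proves the results of this section.

## 5 Conclusion

Regularity improves online learning even when the smooth auxiliary norm is unavailable. With polynomially many oracle calls, the best regret is $\widetilde\Theta(\kappa^{1/6}d^{1/3}\sqrt T)$, and one LMO call per round attains it after preprocessing. The remaining gap to $\sqrt{\kappa T}$ cannot be closed for all norms without exponentially many calls. Appendix B describes the scope of these conclusions.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
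- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- K. I. Babenko. On conjugate functions. *Dokl. Akad. Nauk SSSR*, 1948.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- S. Bubeck. *Introduction to Online Optimization*. Lecture notes, 2011.
- B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
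- T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. *COLT*, 2025.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
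- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- I. Sokolov, A. Tyurin and P. Richtárik. Rennala NSGD: Asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773, 2026.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

## A Notation

The Euclidean norm is $|\cdot|$, the standard basis is $(e_i)$, and $\mathbf 1=\sum_ie_i$. The norm dual to $N$ is $N^\circ$, and $\partial N$ is the subdifferential of $N$. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\log(dT)$.

## B Limitations

**Access to the norm.** The lower bounds concern oracle access. They do not establish hardness for a norm supplied by an explicit formula.

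**Remaining gaps.** The bounds in Corollary 1 differ by a factor of order $q^{1/3}\ln^{1/6}(ed)$. We do not determine the optimal regret for budgets such as $Q=\exp(\sqrt d)$, or the exact exponent for a fixed constant $\kappa$.

**Computation.** We count exact real operations and treat Gaussian sampling and symmetric eigendecomposition as polynomial-cost primitives. The exponent in $O(d^6)$ has not been optimized.

## C Useful Auxiliary Results

**Fact 1** (Regular spaces; Juditsky and Nemirovski, 2008; see also Sokolov et al., 2026). Every norm on $\mathbb R^d$ is $d$-regular. The $\ell_p$ norm is $(p-1)$-smooth for $2\le p<\infty$. In a $\kappa$-regular norm, square-integrable martingale differences satisfy
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_*^2\le\kappa\sum_i\mathbb E\|\zeta_i\|_*^2.$$
If a norm is $\kappa_+$-smooth, half the square of its dual norm is $1/\kappa_+$-strongly convex in that dual norm.

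**Fact 2** (Regularized leader; Kakade et al., 2012). Suppose a regularizer has range at most $\Omega$ on $\mathcal X$ and is $\mu$-strongly convex in the norm dual to $\|\cdot\|_+$. With stepsize $\gamma$, the regularized leader has regret at most $\Omega/\gamma+\frac\gamma{2\mu}\sum_t\|\ell_t\|_+^2$.

The regularizer from Fact 1 has $\Omega\le1/2$ and $\mu=1/\kappa_+$, while $\|\ell_t\|_+^2\le\kappa/\kappa_+$. Optimizing $\gamma$ gives $V_T\le\sqrt{\kappa T}$.

**Fact 3** (Barycentric spanners; Awerbuch and Kleinberg, 2008). With $O(d^2\log(ed))$ LMO calls and polynomial work, one can find a basis of $\mathbb R^d$ inside $\mathcal X$ in which all points of $\mathcal X$ have coordinates in $[-2,2]$.

**Fact 4** (Projected SGD; Nemirovski et al., 2009). Consider a convex function on a compact convex set of Euclidean diameter at most $\Delta$. Suppose unbiased subgradients with second moment at most $L^2$ are available. With stepsize $\Delta/(L\sqrt J)$, the average of $J$ iterates has expected error at most $\Delta L/\sqrt J$.

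**Fact 5** (Caps and signs; Ball, 1997; Szarek, 1976). If $s$ is uniform on the unit sphere of $\mathbb R^p$, then $\mathbb P(|\langle s,v\rangle|>\alpha|v|)\le2e^{-p\alpha^2/2}$. A sum $Z$ of $b$ independent uniform signs satisfies $\mathbb E|Z|\ge\sqrt{b/2}$.

## D Analysis of Native FTPL

### D.1 Proof of Lemma 1

**Step 1: Rounding.** A linear change of coordinates alters $F$ only by an additive constant, so it preserves the gap. Work in the basis of Fact 3. Then $\mathcal X$ contains every $\pm e_i$ and lies in $[-2,2]^d$. Hence
$$|z|/\sqrt d\le\|z\|_*\le2\sqrt d\,|z|,\qquad |x|\le2\sqrt d\quad(x\in\mathcal X).$$

**Step 2: Locating a minimizer.** For symmetric $U\succ0$ and $g\sim\mathcal N(0,I)$, let
$$f(U)=F(U^2)=\mathbb E\|Ug\|_*-\ln\det U.$$
This function is convex. Since $\mathbb E\|Ug\|_*\ge\sqrt{2/(\pi d)}\,\|U\|_{\rm op}$, its sublevel sets are compact in the positive definite cone. It therefore has a minimizer $U_*$.

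Optimality under scaling gives $\mathbb E\|U_*g\|_*=d$, so $U_*\preceq2d^{3/2}I$. Let $v$ be a unit eigenvector of $U_*$ with eigenvalue $\mu$. For $t>0$,
$$0\le f(U_*+tvv^\top)-f(U_*)\le2\sqrt d\,t-\ln(1+t/\mu).$$
Letting $t\downarrow0$ shows that $\mu\ge1/(2\sqrt d)$. Thus $U_*$ belongs to
$$\mathcal U=\{U=U^\top:(2\sqrt d)^{-1}I\preceq U\preceq2d^{3/2}I\}.$$
This set has Frobenius diameter at most $2d^2$, and projection onto it clips eigenvalues.

**Step 3: Optimization.** With $y=-\operatorname{lmo}_{\mathcal X}(Ug)$, the matrix $\frac12(yg^\top+gy^\top)-U^{-1}$ is an unbiased subgradient of $f$. On $\mathcal U$, each of its two terms has root mean square Frobenius norm at most $2d$. Fact 4 with $J=64d^6$ gives expected error at most $8d^3/\sqrt J=1$. Return the square of the averaged iterate, transformed back to the original coordinates. ∎

### D.2 Proof of Lemma 2

Let $A=\sum_i\ell_i\ell_i^\top$. The identity $\det\Sigma_i=(1+\ell_i^\top\Sigma_{i-1}^{-1}\ell_i)\det\Sigma_{i-1}$ gives
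$$\det(S+\beta^{-2}A)\ge2^M\det S.$$
We also have $F(S+\beta^{-2}A)\ge F(S)-\xi$. Subadditivity of $w$ and (2) now yield
$$\frac M3\le\frac{M\ln2}2\le\frac{w(A)}\beta+\xi\le\frac{\sqrt{\kappa M}}\beta+\xi\le\frac M6+\frac{3\kappa}{2\beta^2}+\xi.$$
This proves the bound on $M$. The inequality $F(S/4)\ge F(S)-\xi$ reads $w(S)/2\le d\ln2+\xi$, which proves the bound on $w(S)$. ∎

### D.3 Proof of Theorem 1

By Fact 1 we may assume $\kappa\le d$. Put $\Lambda=\kappa^{1/3}d^{2/3}\in[d^{2/3},d]$ and $\xi=\xi(S)$. Let $\bar x_t$ be the conditional mean of $x_t$ given the past. Replacing $x_t$ by $\bar x_t$ in (1) preserves the expectation, so we bound the resulting quantity along each trajectory.

**Step 1: One round.** Within an epoch, define $\Psi(z,\Sigma)=\mathbb E\|z+\lambda G\|_*$ with $G\sim\mathcal N(0,\Sigma)$. For every $v$,
$$\|v+\ell\|_*\le\|v\|_*-\langle\ell,\operatorname{lmo}_{\mathcal X}(v+\ell)\rangle.$$
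Set $\chi(v)=\langle\ell_t,\operatorname{lmo}_{\mathcal X}(v)\rangle\in[-1,1]$. Averaging the last inequality over $v=z+\lambda G$ gives
$$\langle\ell_t,\bar x_t\rangle+\Psi(z+\ell_t,\Sigma)-\Psi(z,\Sigma)\le\mathbb E\chi(z+\lambda G)-\mathbb E\chi(z+\ell_t+\lambda G).$$

The right side is at most twice the total variation distance between the two Gaussian laws. By Pinsker's inequality, it is at most
$$\min\Big\{2,\ \lambda^{-1}\sqrt{\ell_t^\top\Sigma^{-1}\ell_t}\Big\}.$$
This is at most $1/\lambda$ in a round without insertion. An insertion adds an independent standard Gaussian multiple of $\ell_t$ to $G$, so it raises $\Psi$ by at most a further $\lambda$.

**Step 2: One epoch.** Initially $\Psi=\lambda(H/d)w(S)$. Jensen's inequality gives $\Psi(z,\Sigma)\ge\|z\|_*$ throughout. Summing Step 1 over an epoch $I$ with $M$ insertions, we obtain
$$\sum_{t\in I}\langle\ell_t,\bar x_t\rangle+\Big\|\sum_{t\in I}\ell_t\Big\|_*\le\lambda\frac Hd w(S)+\lambda M+2M+\frac T\lambda.\tag{5}$$

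We always have $H<2d$, so Lemma 2 gives $(H/d)w(S)\le2H+4\xi$. With $\beta=H/d$, it also gives
$$M\le9\Lambda^3/H^2+6\xi.\tag{6}$$
If $H<d$, the restart rule ensures $M\le17H$. If $H\ge d$, then (6) gives $M\le9H+6\xi$. In both cases $M\le17H+6\xi$.

Since $M\le T=\lambda^2H$, we have $2M\le2\lambda\sqrt{HM}\le\lambda(4H+M/4)$. Thus (5) is at most
$$\sqrt T\,\big(29\sqrt H+12\xi/\sqrt H\big).$$

**Step 3: All epochs.** By (6), an epoch with $H\ge\max\{\Lambda,\xi\}$ has $M\le15H$ and never restarts. The values of $H$ therefore form a doubling sequence in $[1,2(\Lambda+\xi)]$. It follows that $\sum\sqrt H\le5\sqrt{\Lambda+\xi}$ and $\sum H^{-1/2}\le4$.

By the triangle inequality, the total regret is at most the sum of the epoch regrets. Using $\mathbb E\xi\le1\le\Lambda$ and Jensen's inequality,
$$\mathbb E\,\mathrm{Reg}_T\le\sqrt T\,\big(145\sqrt{\Lambda+1}+48\big)\le260\sqrt{\Lambda T}.\qquad∎$$

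### D.4 Other Loss Sets

Gatmiry et al. [2025] allow the loss set to differ from the dual ball. Let $\mathcal L'$ be a compact symmetric loss set, scaled so that $\max_{\ell\in\mathcal L'}\|\ell\|_*=1$. Write $V'_T$ for its minimax regret and put $\rho=\sup_TV'_T/\sqrt T$.

Every learner has expected loss zero against independent uniform signs $\varepsilon_t$. Hence $\mathbb E\|\sum_{t\le T}\varepsilon_t\ell_t\|_*\le\rho\sqrt T$ for all $\ell_t\in\mathcal L'$. This shows $\rho\ge1$, and Facts 1 and 2 give $\rho\le\sqrt d$.

Repeat each of $M$ given losses $J$ times, divide by $\sqrt J$, and let $J\to\infty$. The central limit theorem and Fatou's lemma give (2) on $\mathcal L'$ with $\rho^2$ in place of $\kappa$. The same algorithm therefore has expected regret at most $260(\rho d)^{1/3}\sqrt T$, without any access to $\mathcal L'$.

## E Proofs of the Lower Bounds

### E.1 Proof of Lemma 3

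The body $B_k$ is a finite intersection of ellipsoids, so it is strictly convex. The maximizer $y(z)$ in the definition of $\nu_k(z)$ is therefore unique and continuous for $z\ne0$. It satisfies $|y(z)|\le1$.

Let $\Pi$ be the orthogonal projection onto $\{s_1,\dots,s_k\}^\perp$. Since $B_k$ contains the unit ball of this subspace, $\nu_k(z)\ge|\Pi z|$.

**Step 1: Small correlations.** Put $\alpha=\frac12n^{-3/4}$. Condition on $s_1,\dots,s_k$ and the independent randomness. Each $s_i$ with $i>k$ is then uniform on the unit sphere of a space of dimension at least $D/2$. By Fact 5, outside an event of probability at most $4ne^{-D\alpha^2/4}$,
$$|\langle s_i,y(z)\rangle|\le\alpha,\qquad|\langle s_i,z\rangle|\le\alpha|\Pi z|\qquad\text{for all }i>k.\tag{7}$$
This is the failure probability in the lemma. Assume (7) from now on.

**Step 2: Later constraints are inactive.** Since $R^2\alpha^2=1/(4n)$, for $j>k$ we have
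$$\Gamma_j(y(z))\le1+\frac kn+\frac{j-k}{4n}<1+\frac jn.$$
By continuity, $y(z')\in B_n$ for all $z'$ near $z$. Since $B_n\subseteq B_k$, this gives $\nu_n=\nu_k$ near $z$.

**Step 3: Later terms are inactive.** Since $\alpha/R=1/(2n)$, (7) gives $|a_i(z)|\le\nu_k(z)/(2n)$ for $i>k$. By (3), for $j>k$,
$$Y(a^{j-1}(z))+|a_j(z)|\le Y(a^{k-1}(z))+|a_k(z)|+\frac{j-k}{2n}\nu_k(z).$$
So term $j$ of $N_n(z)$ lies below term $k$ by at least $(j-k)\nu_k(z)/(2n)>0$. The strict inequalities persist near $z$. Together with Step 2, they give $N_n=N_k$ there. ∎

### E.2 Simulating the Oracles

Split the coordinates of $\mathbb R^d$ into $m$ blocks, each of dimension at least $\lfloor d/m\rfloor$. Give block $r$ its own frame, signs and norms $N_k^{(r)}$. Define
$$\|z\|_{*,k}=\sum_{r=1}^mN_k^{(r)}(z^{(r)}),\qquad\|\cdot\|_*=\|\cdot\|_{*,n}.\tag{8}$$
The corresponding primal norm is the maximum of the dual block norms. At stage $k$, call a nonzero block vector *safe* if $N_n$ and $N_k$ agree near it in that block.

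**Lemma 4** (Certificates). *For each oracle call there are at most $2m$ nonzero block vectors, determined by the query and the stage-$k$ norms, with the following property. If they are all safe, the call has the same answer for $\|\cdot\|_{*,k}$ and $\|\cdot\|_*$.*

*Proof.* We start with two observations within a block.

(a) If $z$ is safe, then $N_n(z)=N_k(z)$ and $\partial N_n(z)=\partial N_k(z)$.

(b) For $x\ne0$, let $\zeta(x)$ be the shortest maximizer of $\langle\cdot,x\rangle$ over $\{N_k\le1\}$. Suppose it is safe. The two unit balls then coincide near $\zeta(x)$, so it is a local maximizer over $\{N_n\le1\}$, and hence a global one. Thus $N_n^\circ(x)=N_k^\circ(x)$. The two convex sets of maximizers also coincide near $\zeta(x)$, so it is the shortest point of both.

Now consider the four types of call.

1. *$\operatorname{lmo}_{\mathcal X}(v)$.* In each block the answer is the shortest element of $-\partial N(v^{(r)})$, which is zero if $v^{(r)}=0$. Apply (a) to the nonzero blocks of $v$.

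2. *$\operatorname{lmo}_{\mathcal L}(v)$.* The answer is zero if $v=0$. Otherwise the minimizers are the convex combinations of block minimizers, taken over the blocks where $N^\circ(v^{(r)})$ is largest. The shortest one is determined by these values and the shortest block minimizers. Apply (b) to the nonzero blocks of $v$.

3. *$\operatorname{proj}_{\mathcal X}(v)$.* The projection is the unique $x$ with $\|x\|\le1$ and $\langle v-x,x\rangle=\|v-x\|_*$. Take $x$ to be the stage-$k$ answer. Apply (b) to the nonzero blocks of $x$ and (a) to those of $v-x$. Both conditions then hold for the true norm.

4. *$\operatorname{proj}_{\mathcal L}(v)$.* The projection is the unique $z$ with $\|z\|_*\le1$ and $\langle z,v-z\rangle=\|v-z\|$. Argue as in case 3, with (a) and (b) exchanged. ∎

### E.3 The Regret Bound

**Proposition 1.** *Let $m,n$ satisfy the hypotheses of Theorem 2, and let $Y$ satisfy (3). For every $Q$-query learner there are a norm of the form (8) and a fixed sequence in $\mathcal L$ with*
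$$\mathbb E\,\mathrm{Reg}_T\ge\frac{Y(\mathbf 1)}{16}\sqrt{\frac{mT}n}.$$

*Proof.* **Step 1: The random instance.** Draw independent uniform frames in the blocks and independent uniform signs $\varepsilon_t$. Let $b=\lfloor T/(mn)\rfloor\ge T/(2mn)$.

There are $n$ phases. In phase $k$, each block $r$ receives $b$ rounds with
$$\ell_t=\varepsilon_tu_t,\qquad u_t=Rs_k^{(r)}/4.$$
Let $Z_k^{(r)}$ be the sum of these $b$ signs, and set $\sigma_k^{(r)}=\operatorname{sign}Z_k^{(r)}$, with $\operatorname{sign}0=1$. Any remaining rounds belong to phase $n$ and have $u_t=0$.

These losses lie in $\mathcal L$. Indeed, $\Gamma_n\le2$ on $B_n$ gives $\nu_n(Rs_k)\le\sqrt2$. At $z=Rs_k$, the first two summands of each term in (4) total at most $1$. Hence $N_n(Rs_k)\le1+2\sqrt2<4$.

**Step 2: The comparator.** The term $j=n$ in (4) shows that $N_n(z)\ge Y(a^n(z))$. For block $r$ of the total loss, $a_k=|Z_k^{(r)}|/4$. Jensen's inequality and Fact 5 give
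$$\mathbb E\Big\|\sum_t\ell_t\Big\|_*\ge\frac m4\sqrt{\frac b2}\,Y(\mathbf 1)\ge\frac{Y(\mathbf 1)}8\sqrt{\frac{mT}n}.\tag{9}$$
By (3), the last expression is at least $1/8$.

**Step 3: An auxiliary run.** Run the learner with the same losses and random seed, but answer calls in phase $k$ using $\|\cdot\|_{*,k}$. A call belongs to the phase of the next action, so preprocessing belongs to phase 1. On inconsistent transcripts, extend the learner arbitrarily within its budget $Q$.

In this run, the certificates of a phase-$k$ call depend only on the seed, the signs and the first $k$ vectors of each frame. Lemma 3 applies to each of them, since $16qn^{3/2}\le\lfloor d/m\rfloor$ implies $n\le D/2$ in every block. The probability that some certificate is unsafe is at most
$$Q\cdot2m\cdot4n\,e^{-q}\le8Qd\,e^{-q}=\frac1{32T}.$$
Outside this event, Lemma 4 and induction on the calls show that the auxiliary and true runs coincide.

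**Step 4: The learner's loss.** Let $x'_t$ be the auxiliary action, and let $c_t$ be $\langle u_t,x'_t\rangle$ clipped to $[-1,1]$. The stage-$k$ norm uses only signs from completed phases. Thus $c_t$ is determined by the seed, the frames and $\varepsilon_1,\dots,\varepsilon_{t-1}$, and so $\mathbb E\sum_t\varepsilon_tc_t=0$.

When the runs coincide, this sum equals the true loss. Otherwise the two differ by at most $2T$. Hence
$$\mathbb E\sum_t\langle\ell_t,x_t\rangle\ge-\frac1{16}.$$
Adding (9) proves the bound on average over frames and signs. Some fixed choice of them therefore attains it. ∎

### E.4 Regularity of the Hard Norms

Work in one block. Let $h$ be the support function of the ellipsoid $\{\Gamma_n\le1\}$, so that $h$ is an inner-product norm. The inclusions $\{\Gamma_n\le1\}\subseteq B_n\subseteq\{\Gamma_n\le2\}$ give $h\le\nu_n\le\sqrt2\,h$. Also $\Gamma_n(s_j/R)\le2$, so $|a_j|\le\sqrt2\,h$.

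Put $\bar Y(z)=\max_{j\le n}Y(a^j(z))$. From (3) and (4),
$$\max\{h,\bar Y\}\le N_n\le\bar Y+3\sqrt2\,h.\tag{10}$$

**Proof of Theorem 2.** Take $Y(a)=|\sum_ia_i|$. Then $Y(\mathbf 1)=n$, and Proposition 1 gives the regret bound.

For regularity, let $\Phi z\in\mathbb R^n$ be the vector of partial sums of the $a_i(z)$, so that $\bar Y(z)=\|\Phi z\|_\infty$. Set $p=2\ln(en)$ and define
$$N_+(z)^2=2\|\Phi z\|_p^2+36\,h(z)^2.$$
Adding the smoothness inequalities for the two terms shows that $N_+$ is $(p-1)$-smooth. Since $n^{2/p}\le e$, (10) gives $N_n^2\le N_+^2\le42N_n^2$.

The norm defined by $\|z\|_+^2=m\sum_rN_+^{(r)}(z^{(r)})^2$ is also $(p-1)$-smooth, and
$$\|z\|_*^2\le\|z\|_+^2\le42m\|z\|_*^2.$$
Thus $\|\cdot\|_*$ is $84m\ln(en)$-regular. ∎

**Proof of Theorem 3.** We use a dyadic analogue of Babenko's [1948] conditional bases of Hilbert space. Let $m=1$ and $n=2^J$. For $0\le l\le J$, choose $\omega_l$ proportional to $2^{-\theta l}$ with $\sum_l\omega_l^2=1$. Since $1-4^{-\theta}\ge\theta$ on $(0,\frac12]$, we have $\omega_J\ge\sqrt\theta\,n^{-\theta}$.

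Let $\mathcal D_l$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^l$. Write $a(I)=\sum_{i\in I}a_i$ and define the inner-product norm
$$Y(a)^2=\sum_{l=0}^J\omega_l^2\sum_{I\in\mathcal D_l}a(I)^2.$$
Then $Y(e_i)=1$ and $Y(\mathbf 1)^2=n\sum_l2^l\omega_l^2\ge\max\{n,\theta n^{2-2\theta}\}$. So (3) holds, and Proposition 1 gives the regret bound.

It remains to control $\bar Y$. Truncate $a$ after coordinate $j$. An interval not split by the truncation contributes no more to $Y(a^j)^2$ than to $Y(a)^2$. At each level $l$, at most one interval is split. Its retained part is a disjoint union of dyadic intervals of distinct lengths below $2^l$.

Put $\tau_l=\omega_l\max_{I\in\mathcal D_l}|a(I)|$, so that $\sum_l\tau_l^2\le Y(a)^2$. Young's convolution inequality gives
$$Y(a^j)^2\le Y(a)^2+\sum_l\Big(\sum_{l'<l}2^{-\theta(l-l')}\tau_{l'}\Big)^2\le\Big(1+\frac1{(2^\theta-1)^2}\Big)Y(a)^2\le\frac4{\theta^2}Y(a)^2.$$

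Now $\bar h(z)^2=Y(a^n(z))^2+h(z)^2$ defines an inner-product norm, and (10) yields
$$\bar h/\sqrt2\le N_n\le\sqrt{4/\theta^2+18}\;\bar h.$$
The ratio of the two constants is at most $\sqrt{17}/\theta\le5/\theta$, and the same bound holds for the primal norm. A multiple of $\bar h$ shows that $N_n$ is $25/\theta^2$-regular. Hence $V_T\le5\sqrt T/\theta$. ∎

### E.5 Proofs of the Corollaries

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, set $m=\lfloor\kappa/(84\ln(ed))\rfloor\ge1$ and $D=\lfloor d/m\rfloor\ge d/(2m)$.

If $D\ge16q$, apply Theorem 2 with $n=\lfloor(D/(16q))^{2/3}\rfloor$. We have $mn\le d\le T$ and $84m\ln(en)\le\kappa$, while $mn\ge c\,m^{1/3}(d/q)^{2/3}$.

If $D<16q$, then $m>d/(32q)$, and so $m\ge c\,m^{1/3}(d/q)^{2/3}$. Use $\|z\|_*=\sum_r|z^{(r)}|$, which is $m$-regular with auxiliary norm $\sqrt m\,|z|$. Give each block $\lfloor T/m\rfloor$ randomly signed copies of a unit vector. Every learner has expected loss zero, so Fact 5 gives expected regret at least $\frac12\sqrt{mT}$.

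In both cases the regret is at least $c\,m^{1/6}(d/q)^{1/3}\sqrt T$. Finally, $m\ge\kappa/(168\ln(ed))$. ∎

**Proof of Corollary 2.** Let $n_K$ be the least positive integer $n$ with $n>256\cdot84\,K^2\ln(en)$. Then $n_K=O(K^2\ln(eK))$.

Suppose $16qn_K^{3/2}\le d$. Theorem 2 with $m=1$ and $n=n_K$ gives regret strictly above $K\sqrt{\kappa T}$ for $\kappa=84\ln(en_K)$, a contradiction. Therefore $q>d/(16n_K^{3/2})$, which is the stated bound on $Q$. The last assertion follows from $V_T\le\sqrt{\kappa T}$. ∎
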